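# A SHARP TRADE-OFF BETWEEN INERTIA AND STEPSIZE REGULARIZATION IN THE GRADIENT-CQ ALGORITHM FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial gradient-CQ algorithm of Kesornprom and Cholamjiak adds a term $\beta_n$ to the denominator of its stepsizes. Its inertia is limited by $\theta_n\le\theta<1$ and $\theta_n\|x_n-x_{n-1}\|^2\le\varepsilon_n$, with $\{\varepsilon_n\}$ summable. We determine when $\beta_n$ can take the place of summability. Suppose that the stepsize factor $\rho\in(0,4)$ is constant, and that $\varepsilon_n\downarrow0$ and $\beta_n\in(0,1]$ have consecutive ratios tending to $1$. We give a necessary and sufficient condition for weak convergence on all consistent problems in Hilbert spaces whose constraints have subdifferentials bounded on bounded sets. With an explicit $\theta_\rho<1/3$, the condition is void for $\theta\le\theta_\rho$. It reads $\sum[\varepsilon_n-\delta\beta_n]_+<\infty$ for every $\delta>0$ if $\theta_\rho<\theta<1/3$, $\sum\varepsilon_n^2/(\varepsilon_n+\beta_n)<\infty$ if $\theta=1/3$, and $\sum\varepsilon_n<\infty$ if $\theta>1/3$. When it fails, we construct an unbounded orbit in $L^2$. For the Halpern variant we give a convergence theorem and a counterexample, which match for power sequences.

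**MSC:** 47J25; 65K10; 90C25

**Keywords:** split feasibility problem; CQ algorithm; inertial technique; counterexample; Hilbert spaces

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Byrne's CQ algorithm [2] solves it using the projections $P_C$ and $P_Q$. In 2004, Yang [3] passed to half-spaces $C_n\supset C$ and $Q_n\supset Q$:
$$x_{n+1}=P_{C_n}(x_n-\tau_n\nabla f_n(x_n)),\qquad f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2.\tag{1.2}$$
In 2012, López et al. [4] chose $\tau_n=\rho f_n(x_n)/\|\nabla f_n(x_n)\|^2$ with $0<\rho<4$. Kesornprom et al. [5] inserted a second gradient step and added $\beta_n>0$ to the denominators.

In 2020, Kesornprom and Cholamjiak [6] started these steps from the extrapolated point $x_n+\theta_n(x_n-x_{n-1})$, where $0\le\theta_n\le\theta<1$. They obtained weak convergence when $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. For a Halpern variant with weights $\alpha_n$, they obtained strong convergence when $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. In their computations, $\theta_n$ equals
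$$\bar\theta_n=\min\Big\{\theta,\ \frac{\varepsilon_n}{\|x_n-x_{n-1}\|^2}\Big\}\qquad(\bar\theta_n=\theta\text{ if }x_n=x_{n-1}),\tag{1.3}$$
with $\varepsilon_n=n^{-1.1}$.

The summability hypothesis comes from Alvarez and Attouch [7]; see also Maingé [8]. For the proximal method, it was shown in [7] to be unnecessary when $\{\theta_n\}$ is nondecreasing and $\theta<1/3$. Later results balance inertia against relaxation [9, 10]. In particular, Maulén, Fierro and Peypouquet [10] treat families of quasi-nonexpansive operators with relaxation $\lambda$ and nondecreasing inertia under the condition
$$\lambda(1-\theta+2\theta^2)<(1-\theta)^2.\tag{1.4}$$
Cortild and Peypouquet [11] examine the tightness of such conditions on planar rotations. To express (1.4) for the algorithm of [6], put
$$\kappa=\frac{\theta(1+\theta)}{(1-\theta)^2},\qquad \Lambda=\begin{cases}\rho-\rho^2/4,&0<\rho\le2,\\ \rho/2,&2\le\rho<4.\end{cases}\tag{1.5}$$
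The number $\kappa$ increases with $\theta$ and equals $1$ at $\theta=1/3$. Let $\theta_\rho\in(0,1/3)$ be the value of $\theta$ at which $\kappa=1-\Lambda/2$. With the worst-case relaxation of the algorithm, (1.4) becomes $\theta<\theta_\rho$. Neither this condition nor the summability hypothesis involves $\beta_n$.

In this work, we show that $\beta_n$ absorbs nonsummable inertia for $\theta_\rho<\theta\le1/3$, and we find how much. The relevant quantity is
$$e_n(\delta)=\begin{cases}0,&0<\theta\le\theta_\rho,\\ [\varepsilon_n-\delta\beta_n]_+,&\theta_\rho<\theta<1/3,\\ \varepsilon_n^2/(\varepsilon_n+\beta_n),&\theta=1/3,\\ \varepsilon_n,&1/3<\theta<1,\end{cases}\tag{1.6}$$
where $\delta>0$ and $[t]_+=\max\{t,0\}$. For parameters satisfying (B) and (R) of Section 2, the algorithm converges weakly on every problem in the standard class (A) if and only if
$$\sum_{n=1}^\infty e_n(\delta)<\infty\quad\text{for every }\delta>0.\tag{1.7}$$

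The first line of (1.6) is essentially the known range (1.4), and sufficiency in the last line is essentially the theorem of [6]. Our main contribution is the two middle lines, in both directions. The reason behind them is that an iteration much shorter than $\sqrt{\beta_n}$ dissipates almost as much as a single exact projection, whatever $\rho$ is. Section 3 proves the criterion, Section 4 treats the Halpern variant, and Section 5 gives the critical exponents for power sequences.

## 2. PRELIMINARIES

This section collects the assumptions and the tools. We write $d(x,G)$ for the distance from $x$ to $G$, and $H[\xi]=\{x:\langle\xi,x\rangle\le0\}$.

**(A)** $S\ne\emptyset$, $C=\{c\le0\}$ and $Q=\{q\le0\}$. Here $c$ and $q$ are real-valued continuous convex functions whose subdifferentials are bounded on bounded sets.

**(B)** $0<\rho<4$, $0<\theta<1$ and $0<\beta_n\le1$. The sequence $\{\varepsilon_n\}$ is positive, nonincreasing and tends to $0$.

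**(R)** $\varepsilon_{n+1}/\varepsilon_n\to1$ and $\beta_{n+1}/\beta_n\to1$.

Assumption (R) is needed only for the counterexamples.

**Lemma 2.1.** [14] *If $G$ is closed and convex, $z\in G$ and $0\le\lambda\le2$, then*
$$\|x+\lambda(P_Gx-x)-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)d(x,G)^2.$$

**Lemma 2.2.** [14] *Let $S\neq\emptyset$. If $\lim\|x_n-z\|$ exists for all $z\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The function $L$ below will describe the combined effect of the two gradient steps.

**Lemma 2.3.** *For $s\ge0$, let*
$$\ell(s)=\frac{\rho s}{2(1+s)},\qquad L(s)=\ell(s)+[1-\ell(s)]_+\,\ell\big([1-\ell(s)]_+^2\,s\big).$$
*Then $\ell(s)\le L(s)\le\min\{\Lambda,\rho s\}$, and $L(s)\to\Lambda$ as $s\to\infty$.*

*Proof.* The function $\ell$ increases to $\rho/2$, so $\ell(s)\le L(s)\le2\ell(s)\le\rho s$. If $\ell(s)\ge1$, then $\rho>2$ and $L(s)=\ell(s)\le\Lambda$. Otherwise $L(s)\le1-(1-\ell(s))^2\le\Lambda$. The limit follows from $\ell\le L\le\Lambda$ when $\rho\ge2$, and from the formula when $\rho<2$. ∎

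The next lemma realizes a sequence of half-spaces by one convex function.

**Lemma 2.4.** *Suppose that $\langle\xi_n,x_n\rangle>0$ for all $n\ge1$ and $\langle\xi_n,x_m\rangle\le0$ for all $m>n$. Then there are $\pi_n>0$ such that $c=\sup_n\pi_n\langle\xi_n,\cdot\rangle$ is $1$-Lipschitz and, for each $n$, agrees with $\pi_n\langle\xi_n,\cdot\rangle$ near $x_n$.*

*Proof.* We may assume $\|\xi_n\|=1$. Choose $\pi_m\in(0,1]$ recursively so that $\pi_m\|x_n\|\le\frac12\pi_n\langle\xi_n,x_n\rangle$ for all $n<m$. At $x_n$, the $n$th form is positive and every other form is at most half of it. All the forms are $1$-Lipschitz, so the $n$th remains the largest near $x_n$. ∎

Our orbits follow a curve on the unit sphere, a device familiar from Hundal's example [12]; see [13] for recent related examples. In $L^2(0,\infty)$, let $U(t)$ be the function $s\mapsto\sqrt2\,e^t\exp(-e^{2t}s)$. Integration gives
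$$\langle U(t),U(t')\rangle=\operatorname{sech}(t-t'),\qquad\text{hence}\qquad\|U(t)-U(t')\|\le|t-t'|.\tag{2.1}$$
From now on, $\theta'=(1+\theta)/2$.

**Lemma 2.5.** *There is $k_0\in(0,1/2]$, depending only on $\theta$, with the following property. Suppose that*
$$0<k\le k_0,\qquad0<h\le2k,\qquad0\le\vartheta\le1,\qquad\vartheta h\le\theta'k.\tag{2.2}$$
*For $t\in\mathbb R$, put*
$$W=(1+\vartheta)U(t)-\vartheta U(t-h),\qquad V=U(t+k),$$
$$\zeta=W-\|W\|V,\qquad\xi=W-\langle W,V\rangle V.$$
*Then:*

*(i) $U(t)$ belongs to neither $H[\zeta]$ nor $H[\xi]$, while $U(t+s)$ belongs to both for all $s\ge k$;*

*(ii) $d(W,H[\zeta])\ge(1-\theta)k/5$;*

*(iii) for $0\le\lambda\le2$, we have $P_{H[\xi]}\big(W+\lambda(P_{H[\zeta]}W-W)\big)=(1+F)V$, where $|F|\le2k^2$ and, with an absolute implied constant,*
$$2F=\vartheta(1+\vartheta)h^2-(1-\lambda/2)(k-\vartheta h)^2+O(k^4).$$

*Proof.* Since $\operatorname{sech}s=1-s^2/2+O(s^4)$, (2.1) gives
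$$\|W\|=1+\tfrac12\vartheta(1+\vartheta)h^2+O(k^4),\qquad\|W\|-\langle W,V\rangle=\tfrac12(k-\vartheta h)^2+O(k^4).\tag{2.3}$$
Note that $k-\vartheta h\ge(1-\theta)k/2$.

(i) Consider
$$\Psi(s)=\frac{\langle W,U(t+s)\rangle}{\langle V,U(t+s)\rangle}=(1+\vartheta)\frac{\cosh(s-k)}{\cosh s}-\vartheta\frac{\cosh(s-k)}{\cosh(s+h)}.$$
For $s\ge0$ and small $k_0$,
$$\Psi'(s)=-\frac{(1+\vartheta)\sinh k}{\cosh^2s}+\frac{\vartheta\sinh(k+h)}{\cosh^2(s+h)}\le\frac{-(k-\vartheta h)+O(k^3)}{\cosh^2s}<0.$$
Also $\Psi(0)-\|W\|=\frac12(k^2-\vartheta^2h^2)+O(k^4)>0$. Thus, for $s\ge k$,
$$\Psi(0)>\|W\|\ge\langle W,V\rangle=\Psi(k)\ge\Psi(s).$$
This is (i), because $\langle V,U(t+s)\rangle>0$ for all $s$.

(ii) We have $\langle\zeta,W\rangle=\frac12\|\zeta\|^2$, so $P_{H[\zeta]}W=W-\zeta/2$. Hence
$$d(W,H[\zeta])^2=\tfrac12\|W\|\big(\|W\|-\langle W,V\rangle\big)=\tfrac14(k-\vartheta h)^2+O(k^4),$$
which gives (ii) for small $k_0$.

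(iii) We can write $W-\frac\lambda2\zeta=(1-\frac\lambda2)\xi+(1+F)V$, where
$$1+F=\|W\|-(1-\lambda/2)\big(\|W\|-\langle W,V\rangle\big).$$
As $\xi\perp V$, the projection of this point onto $H[\xi]$ is $(1+F)V$. The expansion of $F$ follows from (2.3). Since $\vartheta(1+\vartheta)h^2\le3k^2$ and $(k-\vartheta h)^2\le k^2$, it gives $|F|\le2k^2$ for small $k_0$. ∎

## 3. WEAK CONVERGENCE THEOREM AND ITS SHARPNESS

In this section, we prove the criterion (1.7). For $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$, let
$$C_n=\{x:c(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_n=\{y:q(Ax_n)\le\langle\zeta_n,Ax_n-y\rangle\},$$
and let $f_n$ be as in (1.2).

**Algorithm 3.1.** [6] Take $x_0,x_1\in H_1$. For $n\ge1$, choose $0\le\theta_n\le\bar\theta_n$ and compute
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),& y_n&=w_n-\tau_n\nabla f_n(w_n),\\ y_n'&=y_n-\varphi_n\nabla f_n(y_n),&\hat x_n&=P_{C_n}y_n',\end{aligned}\tag{3.1}$$
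where
$$\tau_n=\frac{\rho f_n(w_n)}{\|\nabla f_n(w_n)\|^2+\beta_n},\qquad\varphi_n=\frac{\rho f_n(y_n)}{\|\nabla f_n(y_n)\|^2+\beta_n}.$$
Set $x_{n+1}=\hat x_n$.

**Theorem 3.2.** *Assume (A) and (B). There are $\delta,M_0>0$, depending only on $\theta$, $\rho$ and $\|A\|$, such that every sequence generated by Algorithm 3.1 satisfies*
$$\|x_{n+1}-z\|^2\le M_0\Big(\|x_1-z\|^2+\varepsilon_1+\sum_{j=1}^ne_j(\delta)\Big)\qquad(z\in S).\tag{3.2}$$
*If $\sum e_n(\delta)<\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Fix $z\in S$ and write $v_n=x_n-x_{n-1}$. By (1.3), $\|w_n-x_n\|\le\sqrt{\varepsilon_n}$.

*Step 1: the two gradient steps form one relaxed projection.* The set $G_n=A^{-1}(Q_n)$ contains $S$, so it is a half-space or all of $H_1$. Put $a_n=\|A^*\zeta_n\|/\|\zeta_n\|$ in the first case and $a_n=0$ in the second. Then
$$a_n\le\|A\|,\qquad d(Ax,Q_n)=a_nd(x,G_n),\qquad\nabla f_n=a_n^2(I-P_{G_n}).$$
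A gradient step of (3.1) from a point at distance $d$ from $G_n$ is therefore a relaxed projection with parameter $\ell(a_n^4d^2/\beta_n)$. Both steps follow the same normal. With $d_n=d(w_n,G_n)$, we obtain
$$y_n'=w_n+\lambda_n(P_{G_n}w_n-w_n),\qquad\lambda_n=L(a_n^4d_n^2/\beta_n).\tag{3.3}$$
Define
$$g_n=\lambda_nd_n+\|\hat x_n-y_n'\|,\qquad\Delta_n=\lambda_n(2-\lambda_n)d_n^2+\|\hat x_n-y_n'\|^2.$$
The triangle inequality and two applications of Lemma 2.1 give
$$\|\hat x_n-w_n\|\le g_n,\qquad\|\hat x_n-z\|^2\le\|w_n-z\|^2-\Delta_n.\tag{3.4}$$

*Step 2: short iterations dissipate almost $g_n^2$.* Expanding the square shows that
$$g_n^2-\Delta_n=2\lambda_nd_n(g_n-d_n).$$
This is nonpositive if $d_n\ge g_n$. If $d_n<g_n$, it is at most $\lambda_ng_n^2/2$, and Lemma 2.3 bounds $\lambda_n$ in terms of $g_n$. In both cases,
$$\Delta_n\ge\Big(1-\tfrac12\min\{\Lambda,\ \rho\|A\|^4g_n^2/\beta_n\}\Big)g_n^2\ge(1-\Lambda/2)g_n^2.\tag{3.5}$$
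We truncate at the level at which (1.3) starts to act:
$$s_n=\min\{\|v_n\|,\sqrt{\varepsilon_n/\theta}\},\qquad\hat g_n=\min\{g_n,\sqrt{\varepsilon_n/\theta}\}.$$
Let $K=\rho(1+\|A\|^4)/(\theta(1-\Lambda/2))$. If $(1-\Lambda/2)g_n^2\ge\varepsilon_n/\theta$, then $\Delta_n\ge\hat g_n^2$. Otherwise $\rho\|A\|^4g_n^2\le K\varepsilon_n$. Hence, for suitable $M,\delta>0$,
$$\kappa\hat g_n^2-\Delta_n\le\frac{\varepsilon_n}{\theta}\Big[\kappa-1+\tfrac12\min\{\Lambda,K\varepsilon_n/\beta_n\}\Big]_+\le Me_n(\delta).\tag{3.6}$$
The last inequality is checked in each range of $\theta$.

- If $\theta\le\theta_\rho$, the bracket vanishes.
- If $\theta_\rho<\theta<1/3$, take $\delta=(1-\kappa)/K$. The bracket vanishes when $\varepsilon_n\le2\delta\beta_n$. Otherwise it is bounded and $\varepsilon_n\le2e_n(\delta)$.
- If $\theta=1/3$, use $\kappa=1$ and $\min\{\Lambda,K\varepsilon_n/\beta_n\}\le(\Lambda+K)\varepsilon_n/(\varepsilon_n+\beta_n)$.
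- If $\theta>1/3$, the bracket is bounded.

*Step 3: if $\Delta_n\to0$ and $x_n\rightharpoonup x^*$ along a subsequence, then $x^*\in S$.* We argue along this subsequence. By (3.5), $g_n\to0$, so $\hat x_n-x_n\to0$. Since $\hat x_n\in C_n$, we get $c(x_n)\le\|\xi_n\|\|x_n-\hat x_n\|\to0$.

The numbers $d_n\le\|w_n-z\|$ are bounded by some $D>0$. If $a_nd_n\ge\eta>0$, then $a_n^4d_n^2/\beta_n\ge\eta^4/D^2$, and so $g_n\ge\ell(\eta^4/D^2)\eta/\|A\|$. Therefore $d(Aw_n,Q_n)=a_nd_n\to0$, and $q(Ax_n)\le\|\zeta_n\|d(Ax_n,Q_n)\to0$. Weak lower semicontinuity of $c$ and $q$ gives $x^*\in S$.

*Step 4: an energy inequality.* We adapt the positive-part argument of [7] to the truncated quantities. By (1.3), $\theta_n\|v_n\|^2\le\theta s_n^2$, so $\theta_n\|v_n\|\le\sqrt{\theta\theta_n}\,s_n$. It follows that
$$s_{n+1}\le\sqrt{\theta\theta_n}\,s_n+\hat g_n.\tag{3.7}$$
Indeed, this is the triangle inequality if $\hat g_n=g_n$, and otherwise it follows from $\varepsilon_{n+1}\le\varepsilon_n$. Convexity of the square gives
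$$s_{n+1}^2\le\theta_ns_n^2+\hat g_n^2/(1-\theta).\tag{3.8}$$
With $X_n=\|x_n-z\|^2$, we also have
$$\begin{aligned}\|w_n-z\|^2&=X_n+\theta_n(X_n-X_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2\\&\le X_n+\theta_n(X_n-X_{n-1})+\theta(1+\theta)s_n^2.\end{aligned}\tag{3.9}$$
Put $\mu=(1-\theta)\kappa$, $D_n=X_n-X_{n-1}+\mu s_n^2$ and $B_n=\kappa\hat g_n^2-\Delta_n$. Combining (3.4), (3.8) and (3.9) yields
$$D_{n+1}\le\theta[D_n]_++\theta(1+\theta)s_n^2+B_n.\tag{3.10}$$
Define
$$E_n=X_n+\mu s_n^2+\frac{\theta}{1-\theta}[D_n]_+,\qquad\psi(t)=t+\frac{\theta}{1-\theta}[t]_+.$$
The function $\psi$ is increasing and subadditive, and $E_{n+1}=X_n+\psi(D_{n+1})$. Thus (3.10) and the definition of $E_n$ give
$$E_{n+1}\le E_n+\psi(B_n),\qquad X_n\le E_n\le\frac{X_n+\mu s_n^2}{1-\theta}.\tag{3.11}$$
Together with (3.6), this proves (3.2).

Now let $\sum e_n(\delta)<\infty$. Then $\sum[B_n]_+<\infty$, so (3.11) shows that $\{E_n\}$ converges and $\sum|B_n|<\infty$. Since $\hat g_n\to0$, we obtain $\Delta_n\to0$, hence $g_n\to0$ and $v_n\to0$. The sequence $\{x_n\}$ is bounded, so $E_n-X_n\to0$ and $\{X_n\}$ converges. Step 3 and Lemma 2.2 complete the proof. ∎

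We next show that the series in (3.2) cannot be avoided.

**Theorem 3.3.** *Assume (B) and (R), and suppose that $\sum e_n(\delta)=\infty$ for some $\delta>0$. Let $H_1=H_2=L^2(0,\infty)$. There are sublinear $1$-Lipschitz functions $c,q$, a number $a>0$ and points $x_0,x_1$ such that Algorithm 3.1, with $A=aI$ and $\theta_n=\bar\theta_n$, satisfies*
$$\|x_{n+1}\|^2\ge\gamma\sum_{j=1}^ne_j(\delta)\qquad(n\ge1),$$
*where $\gamma>0$ depends only on $\theta$ and $\rho$. In this example $0\in S$, $\theta_n=\theta$ for all $n$, and all the subgradients used are unique.*

*Proof.* Put $\omega_0=(\theta')^{1/4}$ and $M_1=10/(1-\theta)$. Then
$$\omega_0^{-1}<2,\qquad\theta/\omega_0<\theta',\qquad\theta M_1+5=\theta'M_1.$$
Let $\bar\sigma>0$ be sufficiently small, depending only on $\theta$. In Step 3 we choose $a$ and positive numbers $\{\sigma_n\}_{n\ge0}$ such that, for $n\ge1$,
$$\sigma_n\le\bar\sigma,\qquad\omega_0\le\sigma_{n-1}/\sigma_n\le\omega_0^{-1},\qquad9\sigma_n^2\le\varepsilon_n.\tag{3.12}$$

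*Step 1: the orbit.* We construct
$$x_n=r_nU(t_n),\qquad t_0=0,\qquad t_{n+1}=t_n+\sigma_n/r_n,\qquad r_0=r_1=R,$$
where $R$ will be large. Given $x_{n-1}$ and $x_n$, let $\theta_n=\bar\theta_n$ and
$$m_n=r_n+\theta_n(r_n-r_{n-1}),\qquad\vartheta=\frac{\theta_nr_{n-1}}{m_n},\qquad h=\frac{\sigma_{n-1}}{r_{n-1}},\qquad k=\frac{\sigma_n}{r_n}.$$
Call step $n$ *valid* if $m_n>0$ and (2.2) holds. In that case, apply Lemma 2.5 with $t=t_n$. We have $w_n=m_nW$, and we denote the two normals by $\zeta_n$ and $\xi_n$. Put
$$\lambda_n=L\big(a^4d(w_n,H[\zeta_n])^2/\beta_n\big),\qquad\hat r_n=m_n(1+F)>0,$$
where $F$ corresponds to $\lambda=\lambda_n$. Set $r_{n+1}=\hat r_n$.

Suppose that all steps are valid. By Lemma 2.5(i), Lemma 2.4 applies to both $\{\xi_n\}$ and $\{\zeta_n\}$, giving functions $c$ and $q$. These functions are positively homogeneous. Their unique subgradients at $x_n$ and $ax_n$ give $C_n=H[\xi_n]$ and $Q_n=G_n=H[\zeta_n]$, with $a_n=a$. By (3.3) and Lemma 2.5(iii), the formulas (3.1) produce $\hat x_n=\hat r_nU(t_{n+1})$. So $\{x_n\}$ is the orbit of Algorithm 3.1.

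*Step 2: estimates for one step.* By (2.1), $\|x_n-x_{n-1}\|\le|r_n-r_{n-1}|+\sigma_{n-1}$. Hence (3.12) gives
$$|r_n-r_{n-1}|\le\sigma_n\quad\Longrightarrow\quad\theta_n=\theta.\tag{3.13}$$
Suppose now that
$$r_n\ge1,\qquad|r_n-r_{n-1}|\le M_1\sigma_n^2r_n.\tag{3.14}$$
In this step, implied constants depend only on $\theta$. Both $r_{n-1}/r_n$ and $m_n/r_n$ equal $1+O(\sigma_n^2)$. Therefore
$$\vartheta=\theta_n(1+O(\sigma_n^2)),\quad m_nh=\sigma_{n-1}(1+O(\sigma_n^2)),\quad m_nk=\sigma_n(1+O(\sigma_n^2)).\tag{3.15}$$
For small $\bar\sigma$, step $n$ is valid. Moreover $m_n|F|\le2m_nk^2\le3\sigma_n^2$, so
$$|\hat r_n-r_n|\le\theta|r_n-r_{n-1}|+3\sigma_n^2.\tag{3.16}$$
Lemma 2.5(ii) gives $d(w_n,H[\zeta_n])\ge(1-\theta)\sigma_n/6$. With $\tilde a=(1-\theta)^2a^4/36$, we obtain
$$\lambda_n\ge\underline\lambda_n:=\inf\{L(s):s\ge\tilde a\sigma_n^2/\beta_n\}.$$

Write $Y_n=r_n^2-\theta r_{n-1}^2$ and suppose in addition that $\theta_n=\theta$. Then
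$$m_n^2-\theta r_n^2=Y_n+\theta(1+\theta)(r_n-r_{n-1})^2\ge Y_n,$$
and $\hat r_n^2\ge m_n^2+2m_n^2F$. Lemma 2.5(iii) and (3.15) yield
$$\hat r_n^2-\theta r_n^2\ge Y_n+\Gamma_n,\tag{3.17}$$
where, with $M_2>0$ depending only on $\theta$,
$$\Gamma_n=\theta(1+\theta)\sigma_{n-1}^2-(1-\underline\lambda_n/2)(\sigma_n-\theta\sigma_{n-1})^2-M_2\sigma_n^4.$$
Observe that $\Gamma_n$ does not depend on the radii.

*Step 3: the choice of $\{\sigma_n\}$ and $a$.* The hypothesis forces $\theta>\theta_\rho$, so
$$2\gamma_0:=(1-\theta)^2(\kappa-1+\Lambda/2)>0.$$
This is the value of $\Gamma_n/\sigma_n^2$ when $\sigma_{n-1}/\sigma_n$, $\underline\lambda_n$ and $M_2\sigma_n^2$ are replaced by $1$, $\Lambda$ and $0$. By continuity and Lemma 2.3, there are $\omega\in[\omega_0,1)$ and $s_*>0$ such that, for small $\sigma_n$,
$$\omega\le\sigma_{n-1}/\sigma_n\le\omega^{-1}\ \text{ and }\ \tilde a\sigma_n^2\ge s_*\beta_n\quad\Longrightarrow\quad\Gamma_n\ge\gamma_0\sigma_n^2.\tag{3.18}$$
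By (B) and (R), we can fix $n_0$ with $\varepsilon_{n_0}\le9\bar\sigma^2$ and $\varepsilon_{n+1}\ge\omega^2\varepsilon_n$ for $n\ge n_0$. Define
$$J=\{j\ge n_0:e_j(\delta)>0\},\qquad9\sigma_n^2=\sup_{j\in J}\varepsilon_j\omega^{2|n-j|}.$$
Then $\omega\le\sigma_{n-1}/\sigma_n\le\omega^{-1}$, (3.12) holds, and $9\sigma_n^2=\varepsilon_n$ for $n\in J$. We claim that, for large $a$ and some $\gamma=\gamma(\theta,\rho)>0$,
$$\Gamma_n\ge\gamma e_n(\delta)\ \text{ for all large }n\in J,\qquad\inf_N\sum_{n=1}^N\big(\Gamma_n-\gamma e_n(\delta)\big)>-\infty.\tag{3.19}$$

First let $\theta\ge1/3$. Then $J=\{j:j\ge n_0\}$, so the first assertion implies the second. For $n>n_0$ we have $\theta\sigma_{n-1}\le\sigma_n\le\sigma_{n-1}$, and hence
$$\Gamma_n\ge(1-\theta)^2(\kappa-1+\underline\lambda_n/2)\sigma_n^2-M_2\sigma_n^4.$$
If $\theta>1/3$, this proves the claim with $\gamma=(1-\theta)^2(\kappa-1)/18$. If $\theta=1/3$, take $\tilde a\ge\max\{9,36M_2/\rho\}$. Since $\underline\lambda_n\ge\ell(\tilde a\sigma_n^2/\beta_n)$ and $\beta_n\le1$, for large $n$ we get
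$$\Gamma_n\ge\frac\rho9\,\frac{\sigma_n^4}{\sigma_n^2+\beta_n/\tilde a}-M_2\sigma_n^4\ge\frac\rho{18}\,\frac{\sigma_n^4}{\sigma_n^2+\beta_n/\tilde a}\ge\frac{\rho}{162}\,e_n(\delta).$$

Next let $\theta_\rho<\theta<1/3$. Choose a positive integer $j_0$, and then $a$, so that
$$\frac{4\omega^{2j_0}}{1-\omega^2}\le\frac{\gamma_0}2,\qquad\tilde a\ge\frac{18s_*}{\delta\omega^{2j_0}}.$$
Suppose that $n$ is large and $|n-j|\le j_0$ for some $j\in J$. By (R),
$$9\sigma_n^2\ge\omega^{2j_0}\delta\beta_j\ge\tfrac12\omega^{2j_0}\delta\beta_n,$$
so (3.18) gives $\Gamma_n\ge\gamma_0\sigma_n^2$. All other large $n$ satisfy $\Gamma_n\ge-2\sigma_n^2$. Separating $j\le N$ from $j>N$ in the definition of $\sigma_n$, we find
$$\sum_{n\le N,\ d(n,J)>j_0}9\sigma_n^2\le\frac{2\omega^{2j_0}}{1-\omega^2}\sum_{j\in J,\ j\le N}\varepsilon_j+\frac{\varepsilon_1}{1-\omega^2}.$$
Consequently $9\sum_{n\le N}\Gamma_n-\frac{\gamma_0}2\sum_{j\in J,\,j\le N}\varepsilon_j$ is bounded below. This proves (3.19) with $\gamma=\gamma_0/18$.

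*Step 4: induction.* By (3.19), we can choose $R$ so large that
$$(1-\theta)R^2+\sum_{j<n}\Gamma_j\ge1+\gamma\sum_{j<n}e_j(\delta)\qquad(n\ge1).\tag{3.20}$$
We show that
$$Y_n\ge(1-\theta)R^2+\sum_{j<n}\Gamma_j,\qquad|r_n-r_{n-1}|\le M_1\sigma_n^2.\tag{3.21}$$
Both inequalities hold for $n=1$. If they hold for $n$, then $r_n^2\ge Y_n\ge1$, so (3.14) holds and step $n$ is valid. As $M_1\bar\sigma\le1$, (3.13) gives $\theta_n=\theta$. Now (3.17) gives the first inequality for $n+1$, and (3.16) gives
$$|r_{n+1}-r_n|\le(\theta M_1+3)\sigma_n^2\le\theta'M_1\sigma_n^2\le M_1\sigma_{n+1}^2.$$
Thus all steps are valid. Since $\|x_n\|^2\ge Y_n$, the theorem follows from (3.20) and (3.21). ∎

Weakly convergent sequences are bounded, so the two theorems combine as follows.

**Corollary 3.4.** *Assume (B) and (R). Condition (1.7) holds if and only if, on every problem satisfying (A), every sequence generated by Algorithm 3.1 converges weakly to a solution. The equivalence remains true if one allows only $\theta_n=\bar\theta_n$.*

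## 4. STRONG CONVERGENCE THEOREM AND A COUNTEREXAMPLE

In this section, we show that the same quantity $e_n(\delta)$, now compared with $\alpha_n$, governs the Halpern variant.

**Algorithm 4.1.** [6] Take $u,x_0,x_1\in H_1$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Choose $0\le\theta_n\le\bar\theta_n$, compute $\hat x_n$ by (3.1), and set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\hat x_n.$$

**Theorem 4.2.** *Assume (A), (B) and*
$$\sum_{n=1}^\infty[e_n(\delta)-\delta\alpha_n]_+<\infty\quad\text{for every }\delta>0.\tag{4.1}$$
*Then every sequence generated by Algorithm 4.1 converges strongly to $P_Su$. In particular, this is so if $e_n(\delta)=o(\alpha_n)$ for every $\delta>0$.*

*Proof.* Let $z=P_Su$ and keep the notation of the proof of Theorem 3.2. Steps 1–3 there concern only (3.1), so they remain valid.

The right side of (3.7) acquires the term $\alpha_n\|u-\hat x_n\|$. For nonnegative numbers, $s\le t+t'$ implies $s^2\le t^2+2st'$. So the right side of (3.8) acquires the term $2\alpha_ns_{n+1}\|u-\hat x_n\|$. Also,
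$$X_{n+1}=\alpha_n\|u-z\|^2+(1-\alpha_n)\|\hat x_n-z\|^2-\alpha_n(1-\alpha_n)\|u-\hat x_n\|^2.$$
Hence (3.10) and (3.11) hold with $B_n=\kappa\hat g_n^2-\Delta_n+\alpha_n\Phi_n$, where
$$\Phi_n=\|u-z\|^2-\|\hat x_n-z\|^2-(1-\alpha_n)\|u-\hat x_n\|^2+2\mu s_{n+1}\|u-\hat x_n\|.$$

Fix $\eta>0$, and let $M,\delta$ be as in (3.6). We claim that there is $\eta'>0$ such that, for all large $n$,
$$\|\hat x_n-z\|\ge\eta\quad\Longrightarrow\quad B_n\le Me_n(\delta)-2\eta'\alpha_n.\tag{4.2}$$
Otherwise, along a subsequence, $\|\hat x_n-z\|\ge\eta$ and $B_n\ge Me_n(\delta)-o(\alpha_n)$. We argue along this subsequence. By (3.6), $\liminf\Phi_n\ge0$. Since $\alpha_n\to0$ and $s_n\to0$, we have
$$\Phi_n\le\|u-z\|^2-\|\hat x_n-z\|^2+o(1).$$
So $\{\hat x_n\}$ and $\{\Phi_n\}$ are bounded, and
$$0\le\Delta_n=\kappa\hat g_n^2+\alpha_n\Phi_n-B_n\le o(1).$$
It follows that $\hat x_n-x_n\to0$. By Step 3 of the proof of Theorem 3.2, we may assume that $\hat x_n\rightharpoonup x^*\in S$. Now
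$$\Phi_n=2\langle u-z,\hat x_n-z\rangle-2\|\hat x_n-z\|^2+o(1),$$
and $\langle u-z,x^*-z\rangle\le0$. Thus $\limsup\Phi_n\le-2\eta^2$. This contradiction proves (4.2).

Let $\delta'=\min\{\delta,\eta'/M\}$. The numbers
$$\chi_n=\frac{M}{1-\theta}[e_n(\delta')-\delta'\alpha_n]_+$$
are summable by (4.1). We finish with a two-case argument in the spirit of Maingé [15]. Let $n$ be large. If $\|\hat x_n-z\|\ge\eta$, then (3.11), (4.2) and $e_n(\delta)\le e_n(\delta')$ give
$$E_{n+1}\le E_n+\chi_n-\eta'\alpha_n.$$
If $\|\hat x_n-z\|<\eta$, the last inequality of (3.11) gives $E_{n+1}\le2\eta^2/(1-\theta)$.

Since $\sum\alpha_n=\infty$, the second case occurs infinitely often. After any such large $n$, all later energies are at most $2\eta^2/(1-\theta)+\sum_{j>n}\chi_j$. As $\eta$ is arbitrary, $E_n\to0$, and so $x_n\to z$. ∎

**Theorem 4.3.** *Assume (B) and (R), let $\{\alpha_n\}$ be as in Algorithm 4.1, and suppose that $\liminf e_n(\delta)/\alpha_n>0$ for some $\delta>0$. There are sublinear $1$-Lipschitz functions $c,q$ on $L^2(0,\infty)$, a number $a>0$ and points $x_0,x_1$ such that Algorithm 4.1, with $A=aI$, $u=0$ and $\theta_n=\bar\theta_n$, satisfies*
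$$\liminf_{n\to\infty}\|x_n-P_Su\|>0.$$

*Proof.* For sublinear $c,q$ and $u=0$, we have $P_Su=0$. Let $T\ge1$. If $\{x_n\}$ is an orbit for the data $T\varepsilon_n$ and $aI$, then (1.3) and (3.3) show that $\{x_n/\sqrt T\}$ is an orbit for the data $\varepsilon_n$ and $T^{1/4}aI$. Replacing $\varepsilon_n$ by $T\varepsilon_n$ multiplies $e_n(\delta)$ by at least $T$. We may therefore assume that, for all large $n$,
$$e_n(\delta)\ge\max\{9,M_3/\gamma\}\,\alpha_n,\qquad M_3=16/(1-\theta),$$
where $\gamma=\gamma(\theta,\rho)$ is the constant of Theorem 3.3.

We use Steps 1–3 of the proof of that theorem, now with $r_{n+1}=(1-\alpha_n)\hat r_n$. The set $J$ contains all large $n$. By (3.19), there is $n_1\ge2$ such that
$$\alpha_n\le\sigma_n^2,\qquad M_3\alpha_n\le\min\{1,\Gamma_n\}\qquad(n\ge n_1-1).\tag{4.3}$$

Consider first the finitely many steps $n<n_1$, and let $R\to\infty$. We show successively that they are valid for large $R$ and that $r_{n+1}/r_n\to1-\alpha_n$. If this holds for the earlier steps, then $r_n\to\infty$ and $\lim r_n/r_{n-1}\le1$. Since
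$$\theta_n|r_n-r_{n-1}|\le\theta_n\|x_n-x_{n-1}\|\le\sqrt{\varepsilon_1},$$
we have $m_n/r_n\to1$ and $\limsup\vartheta\le\theta$. Also $k\to0$ and $\limsup h/k\le\omega_0^{-1}$. So (2.2) holds for large $R$ and $F\to0$, as required.

In particular,
$$\frac{|r_{n_1}-r_{n_1-1}|}{r_{n_1}}\to\frac{\alpha_{n_1-1}}{1-\alpha_{n_1-1}}\le8\sigma_{n_1}^2<M_1\sigma_{n_1}^2.$$
For small $\bar\sigma$, the second inequality in (3.14) implies
$$Y_n\ge\tfrac12(1-\theta)r_n^2.\tag{4.4}$$
We can thus fix $R$ so that, at $n=n_1$,
$$Y_n\ge1,\qquad|r_n-r_{n-1}|\le M_1\sigma_n^2r_n.\tag{4.5}$$

Suppose that (4.5) holds for some $n\ge n_1$. Then (3.14) holds, so step $n$ is valid. By (3.16) and (4.3), $\hat r_n\le2r_n$ and
$$|r_{n+1}-r_n|\le(\theta M_1+5)\sigma_n^2r_n=\theta'M_1\sigma_n^2r_n.$$
For small $\bar\sigma$, this gives $r_{n+1}\ge\sqrt{\theta'}\,r_n$. Since $\sigma_{n+1}^2\ge\sqrt{\theta'}\,\sigma_n^2$, the second inequality of (4.5) holds for $n+1$, and so does (4.4).

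If $\theta_n=\theta$, then (3.17), (4.3) and (4.4) yield
$$Y_{n+1}\ge Y_n+\Gamma_n-8\alpha_nr_n^2\ge(1-M_3\alpha_n)Y_n+M_3\alpha_n\ge1.$$
If $\theta_n<\theta$, then (3.13) and (4.5) force $r_n>1/(M_1\bar\sigma)$. For small $\bar\sigma$, we again obtain $Y_{n+1}\ge\frac14(1-\theta)r_n^2\ge1$.

By induction, all steps are valid and $\|x_n\|^2\ge Y_n\ge1$ for $n\ge n_1$. As before, Lemma 2.4 supplies $c$ and $q$. ∎

## 5. CRITICAL EXPONENTS AND THE COMPRESSED SENSING PARAMETERS

In this section, we specialize to power sequences, for which the results on both algorithms are exact.

**Corollary 5.1.** *Let $0<\rho<4$, $0<\theta<1$ and*
$$\varepsilon_n=n^{-p},\qquad\beta_n=(n+1)^{-b},\qquad\alpha_n=(n+1)^{-\nu},$$
*where $p>0$, $b\ge0$ and $0<\nu\le1$. Take $\theta_n=\bar\theta_n$. Algorithm 3.1 always converges weakly to a solution under (A) if and only if $p$ exceeds its entry in Table 1. Algorithm 4.1 always converges strongly to $P_Su$ under (A) if and only if $p$ exceeds its entry in Table 1.*

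TABLE 1. The critical value of $p$

| Range of $\theta$ | Algorithm 3.1 | Algorithm 4.1 |
|---|---|---|
| $0<\theta\le\theta_\rho$ | $0$ | $0$ |
| $\theta_\rho<\theta<1/3$ | $\min\{1,b\}$ | $\min\{\nu,b\}$ |
| $\theta=1/3$ | $\min\{1,(1+b)/2\}$ | $\min\{\nu,(\nu+b)/2\}$ |
| $1/3<\theta<1$ | $1$ | $\nu$ |

*Proof.* In the second row, $e_n(\delta)$ eventually vanishes for every $\delta$ if $p>b$. If $p\le b$, then $e_n(1/2)\ge\varepsilon_n/2$, while $e_n(\delta)\le\varepsilon_n$ for every $\delta$. In the third row, $e_n(\delta)$ has order $n^{-\max\{p,2p-b\}}$. In the first and last rows, it equals $0$ and $n^{-p}$. Now apply Corollary 3.4 and Theorems 4.2 and 4.3. ∎

The signal recovery experiments of [6] take $C=\{x:\|x\|_1\le t\}$ and $Q=\{y\}$ in Euclidean spaces. With $c=\|\cdot\|_1-t$ and $q=\|\cdot-y\|$, assumption (A) holds whenever the problem is consistent. The reported parameters are $\rho=3.5$, $p=1.1$ and $\nu=1$, so
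$$\theta_\rho=(4\sqrt2-5)/7\approx0.094.$$
We draw three consequences for this choice of $\rho$ and $\nu$.

1. The rule (1.3) with $p=1.1$ guarantees only $\theta_n\|x_n-x_{n-1}\|=O(n^{-0.55})$. This does not give the hypothesis $\theta_n\|x_n-x_{n-1}\|=o(1/n)$ of the strong convergence theorem in [6]. Theorem 4.2 covers the rule for every $\theta\in(0,1)$.
2. If $\theta>1/3$, the exponent $1.1$ can be lowered to any $p>1$. Over the class (A), it cannot be lowered to $1$ for either algorithm, whatever $b$ is.
3. If $\beta_n=(n+1)^{-1/2}$, the critical exponent of both algorithms is $1/2$ for $\theta_\rho<\theta<1/3$, and $3/4$ at $\theta=1/3$.

**Remark 5.2.** In Theorem 3.3, the points $x_0,\dots,x_N$ and the normals $\xi_n,\zeta_n$ with $n<N$ lie in the span of $U(t_0),\dots,U(t_N)$. Keeping only the corresponding linear forms in $c$ and $q$ gives a problem with polyhedral cones in dimension at most $N+1$. It has the same $a$ and the same iterates up to $x_N$. Thus, under (B) and (R), condition (1.7) is also necessary and sufficient for Algorithm 3.1 to admit a bound on $\sup_n\|x_n-z\|$ that is uniform over all finite-dimensional problems with given $\|A\|$ and $\|x_1-z\|$, where $z\in S$.

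## 6. CONCLUSIONS

Under (B) and (R), Corollary 3.4 determines exactly how far the summability of $\{\varepsilon_n\}$ can be weakened in the inertial gradient-CQ algorithm over the class (A). For $\theta_\rho<\theta<1/3$, the condition $\varepsilon_n=o(\beta_n)$ is already enough. At $\theta=1/3$, the deciding series is $\sum\varepsilon_n^2/(\varepsilon_n+\beta_n)$. Above $1/3$, the term $\beta_n$ gives no help. For the Halpern variant, Theorems 4.2 and 4.3 match for power sequences but leave a gap when $e_n(\delta)/\alpha_n$ oscillates. The nonconvergent orbits are infinite-dimensional, and we do not claim that the conditions are necessary for convergence in a fixed finite dimension.
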